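# How Noise Matters: A Dimension-Free Downstream Guarantee for Masked Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked autoencoders (MAE) are trained to reconstruct pixels and then used to predict classes. Existing guarantees for this transfer need a spectral condition, a latent model or an extra regularizer. We show that none of these is needed once the visible patches carry Gaussian noise. For every bounded data distribution and every encoder, the best classifier on the features has error $O(\alpha+\Delta/\tau^2)$. Here $\alpha$ is the Bayes error at any noise level $\tau$ at least as large as the training noise, and $\Delta$ is the excess denoising loss. The constants are absolute, and the factor on $\alpha$ can be taken arbitrarily close to one. The proof rests on a transport inequality: two distributions are at least as far apart in Wasserstein distance after their optimal denoisers are applied as before. We extend the guarantee to the MAE loss, which scores only masked patches. With $n$ patches, it applies above noise level $n^{1/4}$, up to a logarithmic factor. Below that level, an exact minimizer can lose the label entirely.

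## 1 Introduction

MAE [1] hides most patches of an image and regresses their pixels from the rest. The objective never mentions classes, yet the encoder is useful for classification. Zhang, Wang and Wang [2] asked why. Their key assumption is that the label can be recovered from a corrupted view with error $\alpha$. They bound the downstream error by $O(L\sqrt{\alpha}/\lambda_{k+1})+2\varepsilon$. This bound also needs a Lipschitz and approximately invertible decoder, an eigenvalue of the augmentation graph, and an exact minimizer of a loss with an added uniformity term.

It is natural to ask whether recoverability suffices by itself. *If the label survives the corruption, must it survive in every encoder that reconstructs well?*

The difficulty is that a good reconstruction can be far from both the image and the view. Under noise of level $\sigma$ in dimension $d$, even the optimal reconstruction can miss the image by order $\sigma\sqrt d$, while recoverability separates classes only by order $\sigma$. The optimal denoiser can also contract by an arbitrarily large factor, so it cannot be inverted stably.

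We show that the answer is nevertheless yes for Gaussian noise, because denoising can be inverted stably at the level of distributions. Our contributions are as follows.

- We prove that the law of the optimal reconstruction determines the law of the noisy view, with Lipschitz constant one in Wasserstein distance (Theorem 3.1).
- We obtain a downstream guarantee from label recoverability alone. It does not depend on the dimension, the number of classes or the architecture (Theorem 4.1).
- We extend it to the loss on masked patches only (Theorem 4.5). We show that the required noise is optimal up to a factor $\sqrt{\log n}$, and that a higher mask ratio cannot replace it (Section 5).

## 2 Related work

**Masking and Denoising.** Denoising autoencoders go back to [3]. Masking together with Gaussian noise, the corruption studied here, is used in practice in [4].

**Guarantees for Self-Supervised Learning.** For contrastive learning, [5] uses the spectrum of an augmentation graph and [6] uses redundancy between views. For reconstruction, [7] assumes approximate conditional independence. The closest results are [2] and its extension [8], which rely on a uniformity term and on graph eigenvalues. Other recent work treats particular high-dimensional models [9, 10] or identifiability of the data distribution [11].

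The guarantees in [2, 5–8] concern linear probes, while ours concern general probes. This is unavoidable for arbitrary encoders, since a decoder can undo any invertible scrambling of the features.

**Denoising and Optimal Transport.** Sonoda and Murata [12] view the optimal denoiser as a transport map. Wolf et al. [13] bound the change in its output law when the prior changes. We need stability in the opposite direction.

That inverse is a step of the Jordan–Kinderlehrer–Otto (JKO) scheme [14]. Carlen and Craig [15] prove that such steps contract once slope terms are added to the squared Wasserstein distance. Jacobs, Kim and Tong [16] prove $L^1$ contraction and a comparison principle, of which Lemma 3.2(b) is a finite version. We know of no earlier proof of contraction in the Wasserstein distance itself in general dimension. Our construction is a relative of moment measures [17], with entropic smoothing.

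## 3 Reconstruction as Implicit Optimal Transport

### 3.1 Problem Formulation

#### 3.1.1 Pretraining

An image $X=(X_1,\dots,X_n)$ consists of $n$ patches of any finite dimension, scaled so that $\|X_j\|\le1$. Its label $Y$ takes finitely many values. The joint law of $(X,Y)$ is arbitrary.

For mask ratio $\rho$, let $S$ be a uniformly random set of $k=(1-\rho)n$ visible positions. The view is $(S,U)$, where
$$U=X_S+\sigma Z.$$
Here $Z$ is standard Gaussian, and $S$, $Z$ and $(X,Y)$ are independent. We take $\sigma>0$ unless stated otherwise.

An encoder computes $W=f(S,U)$, and a decoder outputs $g_j(S,W)$ for each patch. Both are arbitrary measurable maps. The optimal squared-loss prediction is $m_j=\mathbb E[X_j\mid S,U]$. The excess losses per patch are therefore
$$\varepsilon_{\rm mask}=\frac1{n-k}\,\mathbb E\sum_{j\notin S}\|g_j-m_j\|^2,\qquad \varepsilon_{\rm vis}=\frac1k\,\mathbb E\sum_{j\in S}\|g_j-m_j\|^2 .$$
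The MAE objective minimizes the first, and the denoising objective minimizes the second.

#### 3.1.2 Downstream Evaluation

Write $\mathrm{Err}(A)=\inf_h\Pr(h(A)\ne Y)$ for the Bayes error from a random variable $A$. The downstream error and the label error are
$$\zeta(f)=\mathrm{Err}(S,W),\qquad \alpha(\tau)=\mathrm{Err}(S,X_S+\tau Z).$$
Smallness of $\alpha(\tau)$ is Assumption 4.2 of [2], applied to noisy views.

### 3.2 Denoising Does Not Bring Distributions Closer

We first set the mask aside. Let $W_2$ denote the quadratic Wasserstein distance.

**Theorem 3.1.** *For $i=0,1$, let $X^i$ be a bounded random vector in $\mathbb R^d$. Let $p_i$ be the density of $U^i=X^i+\sigma Z$, and let $\nu_i$ be the law of $\mathbb E[X^i\mid U^i]$. Then*
$$W_2(p_0,p_1)\le W_2(\nu_0,\nu_1),\qquad \|\sqrt{p_0}-\sqrt{p_1}\|_{L^2}\le \frac{W_2(\nu_0,\nu_1)}{2\sigma}.$$

Two nearby point masses show that both constants are optimal. The density $p_i$ minimizes $\int p\log p+W_2^2(p,\nu_i)/(2\sigma^2)$, so the first inequality is a contraction property of the JKO step for the entropy.

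**Lifting Reconstructions to Views.** The output of an imperfect decoder need not be distributed like the output of any optimal denoiser. We therefore define an inverse on all finitely supported measures.

Fix a smooth $V:\mathbb R^d\to\mathbb R$ with $\nabla^2V\succeq \mathrm{Id}$, and a temperature $\eta\in(0,1)$. Given $\nu=\sum_{i=1}^Nw_i\delta_{m_i}$ with $w_i>0$, and $b\in\mathbb R^N$, put
$$\ell_i(u)=\langle m_i,u\rangle+b_i,\quad \Psi=\eta\log\sum_ie^{\ell_i/\eta},\quad s_i=e^{(\ell_i-\Psi)/\eta},\quad q=e^{\Psi-V}.$$
Choose $b$ so that
$$\int s_i\,q=w_i\quad\text{for all }i,\tag{1}$$
and call $T\nu=q$ the *lift* of $\nu$.

**Lemma 3.2.** *(a) Equation (1) has a unique solution, which is smooth in the sites $m_i$. The lift depends only on the measure $\nu$ and has the same total mass. (b) If $\nu\le\nu'$, then $T\nu\le T\nu'$.*

The next lemma is the main estimate of the paper.

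**Lemma 3.3.** *Move the sites along $m_i+\lambda v_i$, keeping the masses fixed, and let $q_\lambda$ be the lift. Put $\|v\|^2=\sum_iw_i\|v_i\|^2$. For every bounded measurable $F$,*
$$\Big|\frac d{d\lambda}\int Fq_\lambda\Big|^2\le\|v\|^2\int F^2q_\lambda .$$
*If $F$ is also Lipschitz, the same bound holds with $\|\nabla F\|^2$ in place of $F^2$.*

All proofs are in Appendix A.

## 4 Generalization Theory

### 4.1 Recoverable Labels Survive Reconstruction

We lift each class separately. By Lemma 3.3, a small reconstruction error moves the lifts only slightly. By Lemma 3.2(b), classes with distinguishable lifts must themselves be distinguishable.

**Theorem 4.1.** *Let $X$ be a bounded random vector in $\mathbb R^d$ with label $Y$. Let $U=X+\sigma Z$ and $m(U)=\mathbb E[X\mid U]$. Fix $\tau\ge\sigma$ and put $\alpha=\mathrm{Err}(X+\tau Z)$. Let $\hat M$ be any random vector on the same probability space with $\mathbb E\|\hat M-m(U)\|^2\le\Delta$. Then, for all $\theta\in(0,1]$,*
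$$\sqrt{\mathrm{Err}(\hat M)}\le(1+2\theta)\sqrt\alpha+\frac{8}{\theta^3}\frac{\sqrt\Delta}{\tau}.\tag{2}$$
*In particular,*
$$\mathrm{Err}(\hat M)\le\min\Big\{18\alpha+128\frac{\Delta}{\tau^2},\ \ \alpha+20\Big(\frac\Delta{\tau^2}\Big)^{1/8}\Big\}.\tag{3}$$

The tolerance is set by the noise $\tau$ that the label can withstand, even when training uses much less noise. The second bound in (3) also covers hard tasks with large $\alpha$.

Applying (2) for each $S$, and then Minkowski's inequality over $S$, gives the following.

**Corollary 4.2.** *For every encoder and decoder, (2) and (3) hold for $\zeta(f)$ with $\alpha=\alpha(\tau)$ and $\Delta=k\varepsilon_{\rm vis}$.*

The theorem also has a geometric form: optimal reconstructions of different classes are separated by a margin.

**Corollary 4.3.** *In the setting of Theorem 4.1, there are sets $A_c\subseteq\mathbb R^d$, one per class, at pairwise distance at least $\tau/13$, such that $\Pr(m(U)\notin A_Y)\le65\alpha$.*

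Assigning a reconstruction to its nearest set is thus one classifier that works for all encoders. By Markov's inequality, its error is at most $65\alpha+676\Delta/\tau^2$.

### 4.2 The Loss on Masked Patches

MAE does not score visible patches. An encoder sees the mask, so it might concentrate its errors on them. Its ability to do so is limited by the information in the view,
$$\mathcal I=I(X;S,U)\le \frac{k}{2\sigma^2}.$$
The inequality follows by comparing the law of $U$ given $(X,S)$ with pure noise.

**Lemma 4.4.** *Let $\rho\ge1/2$ and $\hat m_j=\mathbb E[X_j\mid S,W]$. Then*
$$\mathbb E\sum_{j\in S}\|m_j-\hat m_j\|^2\le\Delta_{\rm mask}:=18k\,\varepsilon_{\rm mask}+750\,\mathcal I\log^2(2n)+7.$$

Applying Corollary 4.2 to the decoder $\hat m$ gives our guarantee for the MAE loss.

**Theorem 4.5.** *Let $\rho\ge1/2$ and $\tau\ge\sigma$. For every data distribution, encoder and decoder, (2) and (3) hold for $\zeta(f)$ with $\alpha=\alpha(\tau)$ and $\Delta=\Delta_{\rm mask}$. In particular,*
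$$\zeta(f)=O\Big(\alpha(\sigma)+\frac{k\,\varepsilon_{\rm mask}}{\sigma^2}+\frac{k\log^2n}{\sigma^4}+\frac1{\sigma^2}\Big).\tag{4}$$

**The Trade-off in the Mask Ratio.** Raising $\rho$ increases $\alpha$ and reduces the factor $k=(1-\rho)n$ in the two middle terms. This is a trade-off of the kind proposed in [2], with no eigenvalue to estimate. The last two terms vanish when $\sigma\gg k^{1/4}\sqrt{\log n}$. In that regime, an excess loss of $o(\sigma^2/k)$ per patch preserves every label that the view reveals.

## 5 Sharpness

**The Tolerance.** Let $Y$ be a uniform sign, $X=A\tau Y\in\mathbb R$ and $\hat M=0$. Then $\mathrm{Err}(\hat M)=1/2$, while $\alpha\le e^{-A^2/2}$ and $\Delta\le A^2\tau^2$. Taking $A$ to be a large constant shows that $\tau^2$ is the correct scale for $\Delta$.

Now take $\sigma=\tau$ and $A\to0$. Since $|m(U)|\le A^2|U|$, we have $\Delta=O(A^4\tau^2)$, while $1/2-\alpha=\Theta(A)$. So the exponent $1/8$ in (3) cannot be raised above $1/4$. We do not know the best exponent.

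**The Noise Threshold.** The level $n^{1/4}$ in Theorem 4.5 is necessary.

**Proposition 5.1.** *Let $\rho=3/4$ and $\sigma=o(n^{1/4})$. There are distributions with $\alpha(\sigma)\to0$ for which some encoder and decoder have $\varepsilon_{\rm mask}=0$ and $\zeta(f)=1/2$.*

**Masking Cannot Replace Noise.** A view carrying $O(s)$ nats can be formed from $s$ clean discrete patches, or from many noisy patches with $k/\sigma^2=s$. The two choices behave differently on the same data.

**Proposition 5.2.** *For every $s\ge3$ there are $n$ and a distribution with two balanced classes such that:*

*(a) With $k=s$ and $\sigma=0$, the view determines the label. Yet some encoder and decoder have $\varepsilon_{\rm mask}\le(\log s)^2/s^2$ and $\zeta(f)=1/2$.*

*(b) With $k=n/4$ and $\sigma^2=k/s$, every encoder and decoder have $\zeta(f)\le2304\,s\,\varepsilon_{\rm mask}+o(1)$ as $s\to\infty$.*

## 6 Conclusion

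Under Gaussian corruption, label recoverability and a small excess denoising loss suffice for downstream performance in any dimension. The same holds for the loss on masked patches above a noise threshold, which we determine up to a logarithmic factor. These results concern population losses and general probes, and the constants are not optimized. They do not single out the numerical ratio $0.75$.

## References

[1] K. He, X. Chen, S. Xie, Y. Li, P. Dollár, R. Girshick. Masked autoencoders are scalable vision learners. *CVPR*, 2022.

[2] Q. Zhang, Y. Wang, Y. Wang. How mask matters: Towards theoretical understandings of masked autoencoders. *NeurIPS*, 2022. Statements and numbering follow the submitted version.

[3] P. Vincent, H. Larochelle, Y. Bengio, P.-A. Manzagol. Extracting and composing robust features with denoising autoencoders. *ICML*, 2008.

[4] Q. Wu et al. Denoising masked autoencoders help robust classification. *ICLR*, 2023.

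[5] J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

[6] C. Tosh, A. Krishnamurthy, D. Hsu. Contrastive learning, multi-view redundancy, and linear models. *ALT*, 2021.

[7] J. Lee, Q. Lei, N. Saunshi, J. Zhuo. Predicting what you already know helps. *NeurIPS*, 2021.

[8] Q. Zhang, R. Zhou, Y. Wang, Y. Wang. A theoretical framework for masked pretraining (MPT). arXiv:2609.06460.

[9] A. Wortsman Zurich, F. Gerace, B. Loureiro, Y. M. Lu. A random matrix theory of masked self-supervised regression. arXiv:2601.23208.

[10] J. Medina Moreira, L. Bardone, L. Zdeborová. The hidden advantage of mask resampling. arXiv:2610.01578.

[11] Y. Cai, J. Q. Shi. An identifiability theory of masked prediction. arXiv:2608.01383.

[12] S. Sonoda, N. Murata. Transport analysis of infinitely deep neural network. *JMLR*, 2019.

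[13] T. Wolf, J. Fadili, J. Guo, R. Y. He. Physics matters in PnP. arXiv:2607.29525.

[14] R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 1998.

[15] E. Carlen, K. Craig. Contraction of the proximal map and generalized convexity of the Moreau–Yosida regularization in the 2-Wasserstein metric. *Math. Mech. Complex Syst.*, 2013.

[16] M. Jacobs, I. Kim, J. Tong. The $L^1$-contraction principle in optimal transport. *Ann. Sc. Norm. Super. Pisa*, 2022.

[17] D. Cordero-Erausquin, B. Klartag. Moment measures. *J. Funct. Anal.*, 2015.

[18] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[19] K. Kuwada. Duality on gradient estimates and Wasserstein controls. *J. Funct. Anal.*, 2010.

[20] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. *Ann. Statist.*, 1998.

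[21] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

[22] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[23] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

## A Proofs

In A.1–A.4 we rescale so that $\sigma=1$. We write $\gamma$ for the standard Gaussian density and put $\kappa=1/\eta-1>0$. The Gaussian tails of $e^{-V}$ justify differentiation under the integrals.

### A.1 Proof of Lemma 3.2

(a) Equation (1) says that $b$ is a critical point of
$$J(b)=\int e^{\Psi-V}-\sum_iw_ib_i.$$
Since $e^\Psi\ge N^{-1}\sum_ie^{\ell_i}$, the function $J$ is coercive. Its Hessian in a direction $G\in\mathbb R^N$ is
$$\int\big(\bar G^2+\eta^{-1}\mathrm{Var}_s(G)\big)q,$$
where $\bar G$ and $\mathrm{Var}_s(G)$ are the mean and variance of $G$ under the probability vector $s(u)$. This is positive for $G\ne0$. Existence and uniqueness follow, and the implicit function theorem gives smoothness.

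Coinciding sites can be merged by adding their values of $e^{b_i/\eta}$. This preserves $\Psi$ and adds their masses, so the lift depends only on $\nu$. Summing (1) gives the total mass.

(b) Let $t=\max(b_i-b_i')$ over the sites of $\nu$, attained at $i$. Then $\Psi\le\Psi'+t$, so
$$w_i=\int e^{\ell_i/\eta-\kappa\Psi-V}\ge e^{t/\eta-\kappa t}w_i'=e^tw_i'.$$
Since $w_i\le w_i'$, we get $t\le0$ and hence $\Psi\le\Psi'$. ∎

### A.2 Proof of Lemma 3.3

Adding a constant to $b$ shows that $T(a\nu)=aT\nu$. We may therefore assume that the total mass is one.

Fix $\lambda$, and let $(I,\tilde U)$ have joint law $s_i(u)q(u)\,du$. A bar denotes conditional expectation given $\tilde U$. A subscript $i$ on $\mathbb E$, $\mathrm{Var}$ or $\mathrm{Cov}$ denotes conditioning on $I=i$. On square-integrable functions of $(I,\tilde U)$, define the inner product
$$[A,A']=\mathbb E[AA']+\kappa\,\mathbb E\,\mathrm{Cov}(A,A'\mid\tilde U)=\mathbb E\big[A\big(A'+\kappa(A'-\bar A')\big)\big].$$

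**Step 1: a formula for the derivative.** Put $H(i,u)=\langle v_i,u\rangle+\dot b_i$. Then
$$\dot q=\bar Hq,\qquad \dot s_i=\eta^{-1}\big(H(i,\cdot)-\bar H\big)s_i.$$
Differentiating (1) gives $[H,G]=0$ for every function $G$ of $I$ alone. Also $\frac d{d\lambda}\int Fq=[H,F]$.

Let $G$ be the $[\cdot,\cdot]$-orthogonal projection of $F(\tilde U)$ onto the functions of $I$. Set
$$B=\kappa(G-\bar G),\qquad D=\mathbb E(G-\bar G)^2,$$
$$\mathcal E=[F-G,F-G]=\mathbb E(F-G)^2+\kappa D.$$
The projection property gives
$$\mathbb E_i[F-G-B]=0\ \text{ for all } i,\qquad \mathcal E\le[F,F]=\mathbb EF^2.\tag{5}$$
With $z_i=\mathrm{Cov}_i(\tilde U,F-B)\in\mathbb R^d$, it follows that
$$\frac d{d\lambda}\int Fq=[H,F-G]=\mathbb E[H(F-G-B)]=\sum_iw_i\langle v_i,z_i\rangle.\tag{6}$$

**Step 2: a variance inequality at each site.** The Brascamp–Lieb inequality [18] states that a probability density $e^{-\Phi}$ with $\nabla^2\Phi\succ0$ satisfies
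$$\mathrm{Var}(h)\le\mathbb E\langle\nabla h,(\nabla^2\Phi)^{-1}\nabla h\rangle$$
for locally Lipschitz $h\in L^2$.

Given $I=i$, the density of $\tilde U$ is proportional to $e^{\ell_i/\eta-\kappa\Psi-V}$. Thus $\nabla^2\Phi\succeq\mathrm{Id}+\kappa\nabla^2\Psi$. Direct differentiation gives
$$\nabla^2\Psi=\eta^{-1}\mathrm{Cov}_s(m_I),\qquad \nabla\bar G=\eta^{-1}\mathrm{Cov}_s(m_I,G).$$
Hence, for every $a\in\mathbb R^d$,
$$2\langle a,\nabla\bar G\rangle-\langle a,\nabla^2\Psi\,a\rangle\le\eta^{-1}\mathrm{Var}_s(G).$$
Now use $\langle x,Q^{-1}x\rangle=\sup_a\big(2\langle a,x\rangle-\langle a,Qa\rangle\big)$ with $Q=\nabla^2\Phi$ and $x=\nabla h+\kappa\nabla\bar G$. For every Lipschitz $h$, this gives
$$\mathrm{Var}_i(h-B)=\mathrm{Var}_i(h+\kappa\bar G)\le\mathbb E_i\|\nabla h\|^2+\kappa(\kappa+1)D_i,\tag{7}$$
where $D_i=\mathbb E_i\mathrm{Var}_s(G)$. Note that $\sum_iw_iD_i=D$.

**Step 3: bounding the vectors $z_i$.** Take $h(u)=\langle z_i,u\rangle$, so that $\mathrm{Cov}_i(h,F-B)=\|z_i\|^2$. Expanding the variances,
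$$\mathrm{Var}_i(h-B)=\mathrm{Var}_i(h-F)+2\|z_i\|^2-\mathrm{Var}_iF+\mathrm{Var}_iB.$$
Combined with (7), this gives
$$\|z_i\|^2\le\kappa(\kappa+1)D_i+\mathrm{Var}_iF-\mathrm{Var}_iB.$$
By (5), $F-G$ and $B$ have the same conditional mean. Therefore
$$\mathrm{Var}_iF-\mathrm{Var}_iB=\mathbb E_i(F-G)^2-\mathbb E_iB^2.$$
Averaging over $i$ and using $\mathbb EB^2=\kappa^2D$, we obtain
$$\sum_iw_i\|z_i\|^2\le\mathbb E(F-G)^2+\kappa D=\mathcal E.$$
By (6) and Cauchy–Schwarz, the squared derivative is at most $\|v\|^2\mathcal E$. With (5), this proves the first claim.

**Step 4: the gradient bound.** Take $h=F$ in (7) and average over $i$. Since $\mathbb E[FB]=0$ and $\mathbb E[GB]=\kappa D$, the left side becomes
$$\mathbb E(F-G-B)^2=\mathbb E(F-G)^2+2\kappa D+\kappa^2D=\mathcal E+\kappa(\kappa+1)D.$$
Hence $\mathcal E\le\mathbb E\|\nabla F\|^2$, which proves the second claim. ∎

### A.3 Proof of Theorem 3.1

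If $\|X\|\le R$, the density of $U$ is $p=e^\psi\gamma$, where
$$\psi(u)=\log\mathbb Ee^{\langle u,X\rangle-\|X\|^2/2}.$$
This function is smooth, convex and $R$-Lipschitz, and $\nabla\psi=m$. Let $P_u$ be the posterior law of $(X,Y)$ given $U=u$. Bayes' formula gives
$$\mathcal D(u,u'):=\psi(u')-\psi(u)-\langle m(u),u'-u\rangle=\mathrm{KL}(P_u\|P_{u'}).\tag{8}$$

For $K\ge1$, define $V$ by $e^{-V}=e^{-(K-1)\psi}\gamma$. Convexity of $\psi$ gives $\nabla^2V\succeq\mathrm{Id}$, so this $V$ defines a lift.

Let $x\mapsto x^\circ$ round the ball of radius $R$ to $N$ of its points, with error at most $\xi$. Below, $o(1)$ refers to letting $\eta\to0$ and then $\xi\to0$.

**Lemma A.1.** *Let $\chi:\mathbb R^d\to[0,1]$ have $a=\int\chi p>0$, and let $U'$ have density $\chi p/a$. Let $q$ be the lift of $a\cdot\mathrm{Law}(Km(U')^\circ)$. There is a coupling of $U'$ with $\tilde U\sim q/a$ such that*
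$$\int q\log\frac qp\le a\,\mathbb E\big[\log\chi(U')-K\mathcal D(U',\tilde U)\big]+o(1).$$

*Proof.* Let $I$ be the index of the site $Km(U')^\circ$. Given $I=i$, draw $\tilde U$ from $s_iq/w_i$. Then $(I,\tilde U)$ has law $s_iq/a$.

We have $\Psi(U')\ge\ell_I(U')$. Also,
$$\mathbb E[\Psi(\tilde U)-\ell_I(\tilde U)]=-\eta\,\mathbb E\log s_I(\tilde U)\le\eta\log N.$$
Consequently,
$$\mathbb E[\Psi(\tilde U)-\Psi(U')]\le K\,\mathbb E\langle m(U'),\tilde U-U'\rangle+K\xi\,\mathbb E\|\tilde U-U'\|+\eta\log N.$$
The function $\log(q/\gamma)$ is $2KR$-Lipschitz, so $\mathbb E\|\tilde U\|$ is bounded independently of $\xi$ and $\eta$. The last two terms are thus $o(1)$.

Since $\log(q/p)=\Psi-K\psi$, equation (8) yields
$$\mathbb E\log\frac qp(\tilde U)\le\mathbb E\log\frac qp(U')-K\,\mathbb E\mathcal D(U',\tilde U)+o(1).$$
Finally, $\mathbb E\log\frac q{\chi p}(U')\le0$ by Jensen's inequality. ∎

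To prove the theorem, take $K=1$, so that both distributions use the same lift. Round an optimal coupling of $\nu_0$ and $\nu_1$, and interpolate linearly between its two coordinates. This gives a path as in Lemma 3.3, with
$$\|v\|\le W_2(\nu_0,\nu_1)+2\xi.$$
Lemma A.1 with $\chi=1$ gives $\mathrm{KL}(q_i\|p_i)=o(1)$ at both endpoints.

The first bound of Lemma 3.3 implies $\int\dot q_\lambda^2/q_\lambda\le\|v\|^2$. Hence $\|\sqrt{q_0}-\sqrt{q_1}\|_{L^2}\le\|v\|/2$.

For $W_2$ we use the Hopf–Lax argument, as in [19]. For bounded Lipschitz $F_0$, let
$$F_\lambda(u)=\inf_{u'}\Big\{F_0(u')+\frac{\|u-u'\|^2}{2\lambda}\Big\}.$$
This function is bounded and jointly Lipschitz, and $\partial_\lambda F_\lambda=-\|\nabla F_\lambda\|^2/2$ almost everywhere. By Lemma 3.3, for almost every $\lambda$,
$$\frac d{d\lambda}\int F_\lambda q_\lambda\le-\frac12\int\|\nabla F_\lambda\|^2q_\lambda+\|v\|\Big(\int\|\nabla F_\lambda\|^2q_\lambda\Big)^{1/2}\le\frac{\|v\|^2}2.$$
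Integrating and applying Kantorovich duality gives $W_2(q_0,q_1)\le\|v\|$.

Both bounds pass to the limit, because $q_i\to p_i$ in total variation and $W_2$ is lower semicontinuous. ∎

### A.4 Proof of Theorem 4.1

Project $\hat M$ onto the ball of radius $R$. This does not increase its distance to $m(U)$ and does not decrease its Bayes error. Discard classes of probability zero, and let $\pi_c(u)=\Pr(Y=c\mid U=u)$. Each $\pi_c$ is positive and has a Lipschitz logarithm.

Let $h$ be a Bayes classifier at noise level $\tau$. Put $t=\tau^2-1$ and $\varphi_c(u)=\Pr(h(u+\sqrt tZ)=c)$. Then $\sum_c\varphi_c=1$, and
$$\sum_c\int\varphi_c(1-\pi_c)p=\alpha,\qquad\sum_c\int\pi_c(1-\pi_c)p\le2\alpha.\tag{9}$$
The inequality follows from $1-\sum_c\pi_c^2\le2(1-\max_c\pi_c)$.

**Step 1: trimming unlikely labels.** Set $K=16/\theta^3$ and $\delta=2/K\le1/8$. Use the lift from A.3 with this $K$. Define
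$$\omega(x)=x\min(1,x/\theta),\qquad\omega_c=\omega(\pi_c),\qquad\chi_c=\omega_c\mathbf 1[\pi_c\ge2\delta].$$
Write $\mathrm{kl}$ for binary relative entropy. We claim that, for $x\ge2\delta$ and $x'\in(0,1]$,
$$\log\frac{\omega(x)}{\omega(x')}-K\,\mathrm{kl}(x\|x')\le\frac{4\delta(1-x)}x.\tag{10}$$

This is clear for $x'\ge x$. For $x'<x$, the left side is at most $2\log(x/x')-K\,\mathrm{kl}(x\|x')$. The derivative of this expression with respect to $\log(1/x')$ is
$$2-K\frac{x-x'}{1-x'},$$
which is negative for $x'<x^*:=(x-\delta)/(1-\delta)$. The expression is therefore at most
$$2\log\frac x{x^*}\le\frac{2\delta(1-x)}{x-\delta}\le\frac{4\delta(1-x)}x.$$
This proves (10).

Next, use $\omega(x)\le x^2/\theta$ and treat the cases $\pi_c\ge2\delta$ and $\pi_c<2\delta$ separately. This gives
$$\chi_c\frac{4\delta(1-\pi_c)}{\pi_c}+(\omega_c-\chi_c)\le\frac{4\delta}\theta\pi_c(1-\pi_c)=\frac{\theta^2}2\pi_c(1-\pi_c).\tag{11}$$

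**Step 2: one path for each class.** Weight the underlying probability measure by
$$\mathbf 1[Y=c]\,\chi_c(U)/\pi_c(U).$$
This weight is at most $\mathbf 1[Y=c]$. Under the weighted measure, $U$ has density $\chi_cp$, with total mass $a_c=\int\chi_cp$.

Let $\nu_c^\lambda$ be the image of the weighted measure under
$$K\big((1-\lambda)m(U)^\circ+\lambda\hat M^\circ\big).$$
Put $q_c^\lambda=T\nu_c^\lambda$, with $q_c^\lambda=0$ if $a_c=0$. These are paths as in Lemma 3.3, with sites indexed by the values of $(m(U)^\circ,\hat M^\circ)$. Their velocities satisfy
$$\sum_c\|v^c\|^2\le K^2(\sqrt\Delta+2\xi)^2.\tag{12}$$

**Step 3: the start of the paths.** By (8) and data processing, $\mathcal D(u,u')\ge\mathrm{kl}(\pi_c(u)\|\pi_c(u'))$. Apply Lemma A.1 with $\chi=\chi_c$, subtract $\int q_c^0\log\omega_c$, and use (10). The result is
$$\int q_c^0\log\frac{q_c^0}{\omega_cp}\le\int\chi_c\frac{4\delta(1-\pi_c)}{\pi_c}\,p+o(1).$$
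Now use $(\sqrt x-\sqrt{x'})^2\le x\log(x/x')-x+x'$, followed by (11) and (9):
$$\sum_c\int\big(\sqrt{q_c^0}-\sqrt{\omega_cp}\big)^2\le\theta^2\alpha+o(1).$$
Define
$$e(\lambda)=\sum_c\int(1-\varphi_c)q_c^\lambda,\qquad e_*=\sum_c\int(1-\varphi_c)\omega_cp.$$
The triangle inequality in $L^2$ gives
$$\sqrt{e(0)}\le\sqrt{e_*}+\theta\sqrt\alpha+o(1).\tag{13}$$

**Step 4: along the paths.** Let $F=1-\varphi_c$. For $t>0$,
$$\sqrt t\,\nabla F(u)=\mathrm{Cov}\big(\mathbf 1[h(u+\sqrt tZ)\ne c],Z\big).$$
By Cauchy–Schwarz, $F^2+t\|\nabla F\|^2\le F$.

Average the two bounds of Lemma 3.3 with weights $1/\tau^2$ and $t/\tau^2$, using only the first if $t=0$. This gives
$$\Big|\frac d{d\lambda}\int Fq_c^\lambda\Big|^2\le\frac{\|v^c\|^2}{\tau^2}\int Fq_c^\lambda.$$
By (12) and Cauchy–Schwarz over $c$, we get $|e'|\le K(\sqrt\Delta+2\xi)\sqrt e/\tau$. Therefore
$$\sqrt{e(1)}\le\sqrt{e(0)}+\frac{K\sqrt\Delta}{2\tau}+o(1).\tag{14}$$

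**Step 5: the end of the paths.** Let $\nu^*$ give mass $\max_c\Pr(K\hat M^\circ=x,\,Y=c)$ to each point $x$. Its total mass is $1-\mathrm{Err}(\hat M^\circ)\le1-\mathrm{Err}(\hat M)$. Also $\nu_c^1\le\nu^*$ for every $c$. By Lemma 3.2,
$$\sum_c\int\varphi_cq_c^1\le\int T\nu^*\le1-\mathrm{Err}(\hat M).$$
Writing $L=1-\sum_ca_c\ge0$ for the trimmed mass, this says that $\mathrm{Err}(\hat M)\le L+e(1)$.

We have $x-\omega(x)\le\theta(1-x)$ on $[0,1]$. Hence (9) and (11) give
$$L+e_*=\alpha+\sum_c\int\varphi_c(\pi_c-\omega_c)p+\sum_c\int(\omega_c-\chi_c)p\le(1+\theta+\theta^2)\alpha.$$
Combining this with (13) and (14),
$$\sqrt{\mathrm{Err}(\hat M)}\le\sqrt{L+e_*}+\theta\sqrt\alpha+\frac{K\sqrt\Delta}{2\tau}+o(1)\le(1+2\theta)\sqrt\alpha+\frac{8\sqrt\Delta}{\theta^3\tau}+o(1).$$
Taking the limit proves (2).

For the first bound in (3), take $\theta=1$. For the second, we may assume $0<\Delta\le\tau^2$ and take $\theta=(\Delta/\tau^2)^{1/8}$. Then $\sqrt{\mathrm{Err}(\hat M)}-\sqrt\alpha\le10\theta$, and both square roots are at most one. ∎

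### A.5 Proof of Corollary 4.3

Partition a ball containing the values of $m(U)$ into finitely many cells of diameter at most $\tau/312$. Give each pair (cell, label) its probability under $(m(U),Y)$. Say that two pairs *conflict* if their labels differ and their cells are at distance less than $\tau/13$.

Process the conflicts in turn. At each, remove the smaller of the two remaining masses from both pairs. Using auxiliary randomness, realize the removed masses as disjoint events, of total probability $w$.

On the two events belonging to a conflict, let $\hat M$ be one fixed point within $\tau/26+\tau/312=\tau/24$ of every point of both cells. Elsewhere, let $\hat M=m(U)$. Every classifier errs on at least one of the two events of each conflict. So (3) gives
$$w/2\le18\alpha+128w/576,$$
and hence $w\le65\alpha$.

Let $A_c$ be the union of the cells that retain positive mass with label $c$. No conflict remains, so these sets are $\tau/13$ apart. Moreover, $\Pr(m(U)\notin A_Y)\le w$. ∎

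### A.6 Proof of Lemma 4.4

The proof combines Maurey's sampling argument, as used in margin bounds [20], with an information bound on a random split, as in [21].

Put $r_j=m_j-\hat m_j$ and $\beta=k/(n-k)\le1$. Since $\hat m=\mathbb E[m\mid S,W]$, we have
$$\mathbb E\sum_{j\notin S}\|r_j\|^2\le(n-k)\varepsilon_{\rm mask}.$$
Fix $t\in(0,2]$, and let
$$N=\lceil144\log(2n)/t^2\rceil\le150\log(2n)/t^2.$$

**Sampling.** Given $(S,U)$, independently draw $N$ images from the posterior given $(S,U)$ and $N$ images from the posterior given $(S,W)$. Let $\tilde r$ be the difference of the two sample means. Put $B=\{j:\|\tilde r_j\|>2t/3\}$.

Comparing the conditional law of the samples with $2N$ independent draws from the prior gives
$$I(B;S)\le N\big(I(X;S,U)+I(X;S,W)\big)\le2N\mathcal I.$$

Independent centered vectors in a Hilbert space with $\|d_l\|\le b_l$ satisfy $\Pr(\|\sum d_l\|\ge x)\le2\exp(-x^2/(2\sum b_l^2))$ [22]. Here there are $2N$ terms, each with $b_l=2/N$. Thus, for each $j$,
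$$\Pr\big(\|\tilde r_j-r_j\|\ge t/3\mid S,U\big)\le2e^{-Nt^2/144}\le1/n.\tag{15}$$

**Comparing visible and masked positions.** The expectation of a convex function of a sum is no larger under sampling without replacement than with replacement [23, Theorem 4]. So, for each fixed set $B_0$,
$$\mathbb E\big[(3/2)^{|B_0\cap S|}(1-\beta/2)^{|B_0\setminus S|}\big]\le\Big(\frac{3k}{2n}+\frac{n-k}n\big(1-\tfrac\beta2\big)\Big)^{|B_0|}=1.$$
Apply the Donsker–Varadhan inequality, and use $-\log(1-\beta/2)\le\beta\log2$. This gives
$$\mathbb E|B\cap S|\le2\beta\,\mathbb E|B\setminus S|+\tfrac52I(B;S).$$
Together with (15), it follows that
$$\mathbb E\#\{j\in S:\|r_j\|>t\}\le2\beta\,\mathbb E\#\{j\notin S:\|r_j\|>t/3\}+\frac32+\frac{750\,\mathcal I\log(2n)}{t^2}.$$

**Summing over scales.** Since $\|r_j\|\le2$, it suffices to integrate against $2t\,dt$ over $[0,2]$. The range $t\le k^{-1/2}$ contributes at most $1$. On the remaining range, the three terms contribute at most $18k\varepsilon_{\rm mask}$, $6$ and $750\,\mathcal I\log(2n)\log(4k)$. Finally, $4k\le2n$. ∎

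### A.7 Proofs of Propositions 5.1 and 5.2

**Proposition 5.1.** Let $Y,a_1,\dots,a_{n/2}$ be independent uniform signs. Set $(X_{2i-1},X_{2i})=(a_i,Ya_i)$.

The number $N$ of fully visible pairs satisfies $N/n\to1/32$ in probability. Given $(S,Y)$, the average of $U_{2i-1}U_{2i}$ over these pairs has mean $Y$ and variance $(2\sigma^2+\sigma^4)/N$. Hence $\alpha(\sigma)\to0$.

Let the encoder output $(m_j)_{j\notin S}$ and let the decoder copy it, so that $\varepsilon_{\rm mask}=0$. Put $b=\mathbb E[Y\mid S,U]$, which depends only on the fully visible pairs. For a masked position $j$ with visible partner $j'$,
$$m_j=b\tanh(U_{j'}/\sigma^2).$$
At all other masked positions, $m_j=0$.

Given $S$, the vector of hyperbolic tangents is symmetric and independent of $(b,Y)$. Flipping one coordinate of each visible pair shows that $|b|$ is independent of $Y$. The features are therefore independent of $Y$ given $S$, and $\zeta(f)=1/2$. ∎

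**Proposition 5.2.** Divide $n$ scalar patches into $N=\lceil s^2/\log s\rceil$ equal groups, where $n$ is a large multiple of $4N$. Give each group $i$ an independent uniform sign $a_i$. In class 0, all its patches equal $a_i/4$. In class 1, they are conditionally independent signs with mean $a_i/2$.

(a) The magnitude of any clean patch reveals the class. Let the encoder keep only the signs of those visible patches that are the sole visible patch in their group. These are independent uniform signs in both classes, so $\zeta(f)=1/2$.

Let the decoder predict one quarter of the sign in those groups, and zero elsewhere. In both classes, this is the optimal prediction in every group with at most one visible patch. The expected number of other groups is at most $s^2/(2N)$, and $|m_j|\le1/2$ at masked positions. Hence
$$\varepsilon_{\rm mask}\le\frac{s^2}{2N}\cdot\frac nN\cdot\frac1{4(n-s)}\le\frac{(\log s)^2}{s^2}.$$

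(b) Fix $s$ and let $n\to\infty$. The group averages of $U$ converge in law to $c_Ya_i+\sqrt{N/s}\,Z_i$, where $c_0=1/4$ and $c_1=1/2$.

Given $Y$, the mean of the squares of these limits, minus $N/s$, has expectation $c_Y^2$ and variance at most $1/s+2N/s^2$. This variance tends to zero as $s\to\infty$. So $\alpha(\sigma)=o(1)$ when $n$ is large enough in terms of $s$.

For such $n$ we also have $(750\,\mathcal I\log^2(2n)+7)/\sigma^2=o(1)$, because $\mathcal I\le s/2$ and $\sigma^2=n/(4s)$. Theorem 4.5 with $\tau=\sigma$ now gives
$$\zeta(f)\le128\cdot18\,s\,\varepsilon_{\rm mask}+o(1).\qquad∎$$
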